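\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{myfact}{Fact}
\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}
\newtheorem{myobj}{Objective}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{{\LARGE {\bf Sensor Placement Beyond the Observation Interval:\\
Tight Limits for Non-Explosive Time-Invariant Systems}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that are selected for a finite observation interval usually stay in place long after it ends. We ask how long the interval must be for the selection to remain good, under the $\log\det$ error of the Kalman filter studied by Tzoumas, Jadbabaie and Pappas. We consider linear time-invariant systems with $n$ states and spectral radius at most one, whose initial condition has the covariance of the process noise. No stability margin, norm bound or observability is assumed. First, we bound the gap between the error reduction over $N$ measurements and $N$ times its long-run rate, for all such systems and all sensor sets. Second, we show that if an optimal sensor set reduces the error by at least $\theta n^2$ over $N$ measurements, then on every longer interval it loses at most a fraction $n/N+(2+\log(1+8\theta))/(2\theta)$ of the optimal reduction. Third, we prove that the worst-case loss is $(1+o(1))(n/N+\log\theta/(2\theta))$ as $n,\theta\to\infty$, uniformly in $N\ge n$. For unit noise covariances and a fixed tolerance, order $n^2$ measurements therefore suffice, and an integrator chain network with one sensor shows that this order is necessary.
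\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study what happens to a sensor placement after the interval for which it was designed. Tzoumas, Jadbabaie and Pappas \cite{tjp} fix an observation interval and select the measured states of a noisy linear system so as to minimize the $\log\det$ of the error covariance for its initial condition and process noise. They prove that this error is supermodular, and they relate the number of sensors, the length of the interval and the size of the system. What separates their problem from sensor scheduling is that the sensors never move. Thus, the decision is permanent, although the criterion sees only the first $N$ measurements. How large must $N$ be for the decision to be nearly optimal on all longer intervals?

One might expect the answer to be the number $n$ of states, by the Cayley--Hamilton theorem. One might instead expect the settling time of the filter, which has no bound in terms of $n$. We answer the question for time-invariant systems of spectral radius at most one whose initial condition has the covariance of the process noise. The design is safe once $N$ is large compared with $n$ and the achieved error reduction is large compared with $n^2$. We make this precise in three steps.

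First, let $f_N$ be the reduction of the $\log\det$ error that a sensor set achieves over $N$ measurements, and let $g=\lim f_N/N$. For all the systems above, we prove that
\[
0\le Ng-f_N\le ng+n^2+\frac{n^2}{2}\log\Big(1+\frac{8Ng}{n^2}\Big).
\]
No other parameter of the system or of the sensor set appears. The proof rests on an inequality that involves only $n$, $g$ and the traces of the powers of the system matrix and of the filter's closed-loop matrix.

In comparison, the usual convergence rates for the Kalman filter \cite{ksh,bougerol,kozdoba} depend on the system, through a contraction factor or a closed-loop spectral radius. They degenerate over our class, and they change with the sensor set. Similarly, limit theorems of Szeg\H{o}--Widom type \cite{widom} describe determinants such as $e^{f_N}$ for one fixed regular symbol. We borrow from that theory the identity between Toeplitz and Hankel operators, and we apply it to the normalized coprime factors used in robust control \cite{gm}. The scale $n^2$ also occurs in the endpoint inequalities for sums of $n$ exponentials of K\'os, Denisov and Erd\'elyi (see \cite{erdelyi}), which correspond to systems without process noise.

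Second, we turn this bound into a guarantee for sensor placement. Suppose that the optimal reduction over $N$ measurements is at least $\theta n^2$. Then, an optimal set for this interval loses at most a fraction $n/N+(2+\log(1+8\theta))/(2\theta)$ of the optimal reduction on any longer one. The guarantee of the greedy algorithm of \cite{tjp} extends in the same way.

The guarantees and hardness results that we know for this type of problem compare sensor choices at one horizon, either finite \cite{tjp,tjp2,chamon,kohara} or infinite \cite{ye}; see also the survey \cite{survey}. The logarithmic bound on the interval's length in \cite[Corollary 2]{tjp} is a necessary condition for reaching a given mean square error, and does not concern the persistence of a design. Horizons have been compared in other problems: \cite{schiller} bounds the performance of truncated state estimators under a turnpike assumption, and \cite{lqr} studies the worst-case sensitivity of the finite-horizon regulator to its horizon. Neither concerns the selection of sensors, for which we know of no earlier system-independent bound of this kind.

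Third, we show that the guarantee is asymptotically exact, including its constants. As $n,\theta\to\infty$, the worst-case loss is
\[
(1+o(1))\Big(\frac nN+\frac{\log\theta}{2\theta}\Big),
\]
uniformly in $N\ge n$. In the extremal systems, about half of the states form an integrator chain and the other half form a slow all-pass filter. That non-minimum-phase zeros limit filtering is classical \cite{sbg}; here they postpone the benefit of a sensor until after the interval has ended.

Section \ref{sec:form} sets up the problem. Sections \ref{sec:limits}, \ref{sec:guar} and \ref{sec:worst} carry out the three steps. Section \ref{sec:ex} treats an integrator chain network with unit noise and discusses the assumptions, and Section \ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, $\mathbb{C}(x)$ for the covariance of $x$, $\rho(A)$ for the spectral radius of $A$, and $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural, and $\oint$ is the mean over the circle $|\zeta|=1$. For a power series $G(\zeta)=\sum_{t\ge0}G_t\zeta^t$ with real matrix coefficients, $T_N(G)$ is the block lower triangular Toeplitz matrix $(G_{i-j})_{0\le i,j<N}$. If $G$ is bounded on the unit disk, $T(G)$ is the corresponding operator on $\ell^2$, and $\|T_N(G)\|\le\|T(G)\|\le\sup\|G\|$. Both $T_N$ and $T$ are multiplicative. Finally, $Z$ is the backward shift, $(Zv)_t=v_{t+1}$, so that $T(\phi I)^\top=\phi(Z)$ for scalar $\phi$ analytic on the closed disk.

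\subsection{System and Estimation Framework}

For $t\ge0$, consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where $x_t\in\mathbb{R}^n$. The vectors $x_0,w_0,w_1,\ldots,v_0,v_1,\ldots$ are uncorrelated, with $\mathbb{C}(w_t)=W\succ0$ and $\mathbb{C}(v_t)=\sigma^2I$, $\sigma>0$. As in \cite{tjp}, a \emph{sensor set} $\cS\subseteq[n]$ lists the measured states, so $C$ consists of the rows of the identity indexed by $\cS$. The following assumption is in force unless we say otherwise.

\begin{myassump}[The system is non-explosive and starts from rest]\label{ass}
$\rho(A)\le1$ and $\mathbb{C}(x_0)=W$.
\end{myassump}

Jordan blocks on the unit circle are allowed, and $(A,C)$ need not be detectable. The integrator chain example of \cite{tjp} satisfies Assumption \ref{ass}.

The observation interval $[0,k]$ has length $N=k+1$. Let $\Sigma_{z_{k-1}}$ be the error covariance of the minimum mean square linear estimate of $z_{k-1}=(x_0,w_0,\ldots,w_{k-1})$ from $y_0,\ldots,y_k$. The \emph{$\log\det$ error} of \cite{tjp} is $\log\det\Sigma_{z_{k-1}}$.

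\begin{mydef}[Error reduction]
The \emph{error reduction} of $\cS$ over $N$ measurements is
\[
f_N(\cS)\equiv\log\det\mathbb{C}(z_{k-1})-\log\det\Sigma_{z_{k-1}}.
\]
\end{mydef}

For Gaussian variables, this is twice the mutual information between $z_{k-1}$ and the measurements. Dividing all signals by $\sigma$ does not change it, so we take $\sigma=1$ in all formulas and proofs.

Let $H(\zeta)\equiv C(I-\zeta A)^{-1}W^{1/2}$. The measurements equal $T_N(H)$ applied to the whitened $z_{k-1}$, plus noise of covariance $I$. Hence,
\begin{align}
f_N(\cS)&=\log\det\big(I+T_N(H)T_N(H)^\top\big)\label{eq:toep}\\
&=\sum_{t=0}^{N-1}\log\det\big(I+CP_tC^\top\big).\label{eq:innov}
\end{align}
The second line is the innovations decomposition, with $P_0=W$ and $P_{t+1}=A(P_t^{-1}+C^\top C)^{-1}A^\top+W$ \cite{ksh}. This recursion is monotone and $P_1\succeq P_0$. Therefore, the terms in \eqref{eq:innov} are non-decreasing, and
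\begin{equation}\label{eq:mono}
f_N(\cS)/N\ \text{ is non-decreasing in }N.
\end{equation}

\begin{mydef}[Long-run rate]
The \emph{long-run rate} of $\cS$ is $g(\cS)\equiv\lim_{N\to\infty}f_N(\cS)/N$.
\end{mydef}

\subsection{Sensor Placement Problems}

For a budget $r\in[n]$, the cardinality-constrained problem of \cite{tjp} is equivalent to
\begin{equation}\tag{$\mathcal{P}_N$}\label{pr}
f_N^\star\equiv\max\{f_N(\cS):\cS\subseteq[n],\ |\cS|\le r\}.
\end{equation}
We also let $g^\star\equiv\max_{|\cS|\le r}g(\cS)$.

\begin{mydef}[Loss and worst-case loss]
The \emph{loss} of a solution $\cS$ to \ref{pr} is
\[
\sup_{N'\ge N}\big(1-f_{N'}(\cS)/f_{N'}^\star\big).
\]
For $\theta>0$, the \emph{worst-case loss} $\cL(n,N,\theta)$ is the supremum of the loss over all $n$-state systems that satisfy Assumption \ref{ass}, all budgets for which $f_N^\star\ge\theta n^2$, and all solutions to \ref{pr}.
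\end{mydef}

Letting $N'\to\infty$ shows that the loss of $\cS$ is at least $1-g(\cS)/g^\star$. We pursue three objectives.

\begin{myobj}[Convergence of the error reduction]\label{obj:1}
Bound $Ng(\cS)-f_N(\cS)$ in terms of $n$, $N$ and $g(\cS)$ only.
\end{myobj}

\begin{myobj}[Guarantees on longer intervals]\label{obj:2}
Certify that an exact or approximate solution to \ref{pr} is good for all $N'\ge N$.
\end{myobj}

\begin{myobj}[The worst case]\label{obj:3}
Find the asymptotics of $\cL(n,N,\theta)$.
\end{myobj}

\section{Fundamental Limits on the Convergence of the Error Reduction}\label{sec:limits}

This section addresses Objective \ref{obj:1}. We fix a non-empty sensor set and drop it from the notation. We treat $\rho(A)<1$ first, and then reach $\rho(A)=1$ by damping the system. We use the following standard fact \cite{ksh}.

\begin{myfact}[Steady-state filter and spectral factorization]\label{fact}
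If $\rho(A)<1$, then $P_t$ converges to a matrix $P$. Let
\[
R\equiv I+CPC^\top,\quad K\equiv APC^\top R^{-1},\quad F\equiv A-KC,
\]
and $M(\zeta)\equiv R^{-1/2}\big(I-\zeta C(I-\zeta F)^{-1}K\big)$. Then, $\rho(F)<1$, $M(I+HH^*)M^*=I$ on the unit circle, and
\[
g=\log\det R=\oint\log\det(I+HH^*).
\]
\end{myfact}

\begin{myproposition}[A trace inequality]\label{prop:trace}
Let $\rho(A)<1$ and $c_t\equiv(\tr A^t-\tr F^t)/t$ for $t\ge1$. Then, $|c_t|\le g$, and for all $N\ge1$,
\begin{equation}\label{eq:trace}
Ng-f_N\le ng+2\sum_{t\ge1}c_t\big(\tr A^t-tc_t\big).
\end{equation}
\end{myproposition}

\begin{proof}
We first express the left side as a determinant. Let $U\equiv[M,\ MH]$. By Fact \ref{fact}, $UU^*=I$ on the circle. Moreover, $MH=R^{-1/2}C(I-\zeta F)^{-1}W^{1/2}$, so the coefficients of $U$ satisfy
\begin{equation}\label{eq:coef}
U_{t+1}=R^{-1/2}CF^t\,[-K,\ FW^{1/2}],\qquad t\ge0.
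\end{equation}
Since $(\det T_N(M))^2=e^{-Ng}$, \eqref{eq:toep} gives
\[
e^{f_N-Ng}=\det\big(T_N(U)T_N(U)^\top\big).
\]
Let $\Gamma\equiv(U_{i+j+1})_{i,j\ge0}$ be the Hankel operator of $U$. Comparing Fourier coefficients in $UU^*=I$ gives $T(U)T(U)^\top=I-\Gamma\Gamma^\top$. By \eqref{eq:coef}, the range of $\Gamma$ lies in the finite-dimensional space
\[
\mathcal{V}\equiv\{(R^{-1/2}CF^tx)_{t\ge0}:x\in\mathbb{R}^n\}.
\]
Let $\Pi$ project onto the first $N$ blocks. Because $T(U)$ is lower triangular, $T_N(U)T_N(U)^\top$ is the leading block of $I-\Gamma\Gamma^\top$. Thus,
\[
e^{f_N-Ng}=\det(I-\Gamma^\top\Pi\Gamma)\ge\det(I-\Gamma^\top\Gamma).
\]
The last determinant equals $\det(I-\Gamma\Gamma^\top)$, which is the determinant of the quadratic form $\|T(U)^\top v\|^2$ on $\mathcal{V}$, in an orthonormal basis.

Next, we replace $U$ by the scalar function
\[
\Delta(\zeta)\equiv\det M(\zeta)=e^{-g/2}\,\frac{\det(I-\zeta A)}{\det(I-\zeta F)}.
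\]
We have $\|M\|\le1$ on the circle, and hence on the disk. Each singular value of the adjugate $\adj M$ is a product of singular values of $M$, so $\|\adj M\|\le1$; likewise, $|\Delta|\le1$. Since $M\adj M=\Delta I$,
\begin{align*}
\|T(U)^\top v\|&\ge\|T(M)^\top v\|\\
&\ge\|T(\adj M)^\top T(M)^\top v\|=\|\Delta(Z)v\|.
\end{align*}
The shift $Z$ maps $\mathcal{V}$ into itself and acts there as a quotient of $F$. Its eigenvalues on $\mathcal{V}$ are therefore among the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $F$, counted with multiplicity. Using $|\Delta|\le1$ for the remaining ones, we obtain
\begin{equation}\label{eq:prod}
e^{f_N-Ng}\ge\det\big(\Delta(Z)|_{\mathcal{V}}\big)^2\ge\prod_{j=1}^n|\Delta(\lambda_j)|^2.
\end{equation}

Finally, on the closed disk,
\[
-2\log\Delta(\zeta)=g+2\sum_{t\ge1}c_t\zeta^t.
\]
On the circle, the real part of this function is non-negative, has mean $g$, and has $t$-th Fourier coefficient $c_t$. Hence, $|c_t|\le g$. Summing the series over $\zeta=\lambda_1,\ldots,\lambda_n$ turns \eqref{eq:prod} into $Ng-f_N\le ng+2\sum_tc_t\tr F^t$, which is \eqref{eq:trace}.
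\end{proof}

Each summand in \eqref{eq:trace} is a concave quadratic in $c_t$. This will let us eliminate the unknown matrix $F$. Before doing so, we quantify the effect of damping.

\begin{myproposition}[The effect of damping]\label{prop:damp}
For $\delta>0$, let $f_N^\delta$ and $g^\delta$ be the error reduction and the long-run rate when $A$ is replaced by $e^{-\delta}A$. Then,
\[
f_N^\delta\le f_N\le f_N^\delta+2nN\delta,\qquad g^\delta\le g\le g^\delta+2n\delta.
\]
In particular, $g$ is finite, and
\begin{equation}\label{eq:fatou}
g\ge\oint\log\det(I+HH^*).
\end{equation}
\end{myproposition}

\begin{proof}
For $s=e^{-\delta}$, consider the matrix with $nN$ columns
\[
X(s)\equiv\begin{bmatrix}T_N\big(W^{-1/2}(I-s\zeta A)\big)\\ T_N(C)\end{bmatrix}.
\]
Its upper block has determinant $(\det W)^{-N/2}$. Factoring this block out and using \eqref{eq:toep} gives
\[
e^{f_N^\delta}=(\det W)^N\det\big(X(s)^\top X(s)\big).
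\]
Now, $X(s)$ arises from $X(1)$ by multiplying the rows of time $t$ by $s^t$ and the columns of time $t$ by $s^{-t}$. Hence, each maximal minor of $X(s)$ is a monomial in $s$. Its degree lies in $[0,nN]$, since the entries are affine in $s$. By the Cauchy--Binet formula, $e^{f_N^\delta}$ is a polynomial in $s^2$ with non-negative coefficients and degree at most $nN$. This proves the bounds on $f_N$. Dividing by $N$ and letting $N\to\infty$ proves those on $g$.

Fact \ref{fact} applies to the damped system, whose transfer function is $H(e^{-\delta}\zeta)$. Thus, $g^\delta$ is finite, and \eqref{eq:fatou} follows from $g\ge g^\delta$ and Fatou's lemma as $\delta\to0$.
\end{proof}

We can now prove the main result of this section.

\begin{mytheorem}[A system-independent bound on the convergence of the error reduction]\label{th:conv}
Under Assumption \ref{ass}, for every sensor set and every $N\ge1$,
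\begin{equation}\label{eq:main}
0\le Ng-f_N\le ng+n^2+\frac{n^2}{2}\log\Big(1+\frac{8Ng}{n^2}\Big).
\end{equation}
If $\rho(A)<1$, then also
\begin{equation}\label{eq:spec}
Ng-f_N\le ng-\tfrac12\log\det(I-A\otimes A).
\end{equation}
\end{mytheorem}

\begin{proof}
The empty set is trivial, so we assume $g>0$. The lower bound is \eqref{eq:mono}. For \eqref{eq:spec}, apply $2c(a-tc)\le a^2/(2t)$ to each term of \eqref{eq:trace}, and use $\sum_t(\tr A^t)^2/t=-\log\det(I-A\otimes A)$.

For \eqref{eq:main}, apply Proposition \ref{prop:trace} to $e^{-\delta}A$ with $\delta=n/(8N)$. The $t$-th power of this matrix has trace at most $ne^{-\delta t}$ in absolute value, and $g^\delta\le g$. Hence,
\[
Ng^\delta-f_N^\delta\le ng+\sum_{t\ge1}\psi(t),
\]
where $\psi(t)\equiv\max_{0\le c\le g}2c(ne^{-\delta t}-tc)$. Since $\psi$ is non-increasing, the sum is at most $\int_0^\infty\psi$. Let $t_0=n/(2g)$. For $t\le t_0$, we have $\psi(t)\le2g(n-tg)$, whose integral over $[0,t_0]$ is $3n^2/4$. For $t\ge t_0$, we use $\psi(t)\le n^2e^{-2\delta t}/(2t)$ and the inequality $\int_x^\infty e^{-s}\,ds/s\le\log(1+1/x)$ \cite[5.1.20]{as}, with $x=2\delta t_0=n^2/(8Ng)$. Therefore,
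\[
Ng^\delta-f_N^\delta\le ng+\frac{3n^2}{4}+\frac{n^2}{2}\log\Big(1+\frac{8Ng}{n^2}\Big).
\]
By Proposition \ref{prop:damp}, $Ng-f_N$ exceeds the left side by at most $2nN\delta=n^2/4$.
\end{proof}

Thus, however slowly the filter settles, its transient costs at most $n$ measurements' worth of error reduction, plus a term that is logarithmic in the total. The bound does not grow with the number of sensors, except through $g$. For an acyclic network, $A$ is nilpotent, and \eqref{eq:spec} gives $f_N\ge(N-n)g$.

\section{Guarantees for Sensor Placement on Longer Intervals}\label{sec:guar}

This section addresses Objective \ref{obj:2}. Theorem \ref{th:conv} holds for all sensor sets, so we may apply it to the best long-run set without knowing which set that is.

\begin{mytheorem}[One design serves all longer intervals]\label{th:guar}
Under Assumption \ref{ass}, let $f_N^\star\ge\theta n^2$ with $\theta>0$, and let $\cS$ satisfy $f_N(\cS)\ge\alpha f_N^\star$ with $\alpha>0$. Then, for all $N'\ge N$,
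\begin{equation}\label{eq:guar}
\frac{f_{N'}(\cS)}{f_{N'}^\star}\ge\alpha\Big(1-\frac nN-\frac{2+\log(1+8\theta)}{2\theta}\Big).
\end{equation}
If $N\ge2n$, the same ratio is also at least $\alpha\min(1/4,\theta/16)$.
\end{mytheorem}

\begin{proof}
By \eqref{eq:mono}, $f_{N'}(\cS)/N'\ge\alpha f_N^\star/N$ and $f_{N'}^\star/N'\le g^\star$. Hence, the ratio is at least $\alpha f_N^\star/(Ng^\star)$. Let $\bar\theta\equiv Ng^\star/n^2$, so that $\bar\theta\ge\theta$. Applying \eqref{eq:main} to a set that attains $g^\star$ gives
\begin{equation}\label{eq:bar}
\frac{f_N^\star}{Ng^\star}\ge1-\frac nN-\frac{2+\log(1+8\bar\theta)}{2\bar\theta}.
\end{equation}
The last fraction decreases in $\bar\theta$, which proves \eqref{eq:guar}.

Now, let $N\ge2n$. If $\bar\theta\ge16$, the right side of \eqref{eq:bar} is at least $1/4$. Otherwise, $f_N^\star/(Ng^\star)\ge\theta/\bar\theta\ge\theta/16$.
\end{proof}

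The guarantee is easy to evaluate: if $|\cS|\le r$, one may take $\theta=f_N(\cS)/n^2$, a number that the design procedure has already computed. When the process noise dominates the measurement noise, the interval can also be chosen in advance.

\begin{mycorollary}[A sufficient length for the observation interval]\label{cor}
There is an absolute constant $c_0$ with the following property. Suppose that Assumption \ref{ass} holds, $W\succeq\sigma^2I$, $\epsilon\in(0,1)$, and
\[
N\ge c_0\,\frac{n^2}{r\epsilon}\log\frac2\epsilon.
\]
Then, every solution to \ref{pr} has loss at most $\epsilon$. Moreover, the set $\cS$ of $r$ sensors chosen by the greedy algorithm of \cite{tjp} for length $N$ satisfies $f_{N'}(\cS)\ge(1-1/e)(1-\epsilon)f_{N'}^\star$ for all $N'\ge N$.
\end{mycorollary}

\begin{proof}
Since $P_t\succeq W$, \eqref{eq:innov} gives $f_N^\star\ge Nr\log2$. Hence, we may take $\theta=c_0(\log2)\log(2/\epsilon)/\epsilon$. Also, $n/N\le\epsilon/(c_0\log2)$, because $r\le n$. For $c_0$ large enough, both fractions on the right of \eqref{eq:guar} are at most $\epsilon/2$. The greedy set satisfies $f_N(\cS)\ge(1-1/e)f_N^\star$ by \cite[Theorem 4]{tjp}, which rests on \cite{nwf}.
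\end{proof}

\section{The Worst-Case Loss}\label{sec:worst}

This section addresses Objective \ref{obj:3}. We let a sensor whose benefit arrives late compete with one whose benefit is immediate. For a real rational function $h$ without poles in the open disk, write
\begin{align*}
f_N[h]&\equiv\log\det\big(I+T_N(h)T_N(h)^\top\big),\\
g[h]&\equiv\oint\log(1+|h|^2).
\end{align*}

\begin{myproposition}[From a transfer function to a placement problem]\label{prop:real}
Let $h=b/a\ne0$, where $a$ and $b$ are real polynomials, $\deg a\le n-1$, $\deg b\le n-2$, $a(0)=1$, and $a$ has no zero in the open disk. Then,
\[
\cL(n,N,\theta)\ge1-\frac{\max(f_N[h],\theta n^2)}{Ng[h]}.
\]
\end{myproposition}

\begin{proof}
Fix $\gamma$ with $N\gamma>\max(f_N[h],\theta n^2)$. Let $A_0$ be the matrix of order $n-1$ with first column $-(a_1,\ldots,a_{n-1})^\top$, ones on the superdiagonal, and zeros elsewhere. Then, $\det(I-\zeta A_0)=a(\zeta)$, so $\rho(A_0)\le1$. The first row of $(I-\zeta A_0)^{-1}$ is $(1,\zeta,\ldots,\zeta^{n-2})/a(\zeta)$. Hence, if a scalar noise of unit variance enters through $(b_0,\ldots,b_{n-2})^\top$, the first state has transfer function $h$, and \eqref{eq:toep} gives $f_N(\{1\})<N\gamma$.

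Multiply the other states by a small common factor. This changes neither $h$ nor the eigenvalues, and it makes $f_N(\{i\})<N\gamma$ for all $i<n$. By continuity, these inequalities persist when we add a small positive multiple of $I$ to the noise covariance. The covariance is then positive definite, and $g(\{1\})\ge g[h]$ by \eqref{eq:fatou}.

Finally, append an isolated state with $A_{nn}=0$ and $W_{nn}=e^\gamma-1$. It has $f_N(\{n\})=N\gamma$ and $g(\{n\})=\gamma$. For $r=1$, the unique solution to \ref{pr} is $\{n\}$, and $f_N^\star\ge\theta n^2$. Its loss is at least $1-\gamma/g[h]$. Letting $\gamma$ decrease to its lower limit completes the proof.
\end{proof}

An all-pass factor leaves $g[h]$ unchanged. The next result shows that it can lower $f_N[h]$ substantially.

\begin{myproposition}[Integrators followed by a slow all-pass filter]\label{prop:allpass}
Let $1\le m\le l$ be integers, $\omega>0$, $e\le u\le N\omega/l$, and $\beta\equiv3l(\log u)/N\le1$. With $\lambda\equiv1-\beta$, let
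\[
h_0(\zeta)\equiv\Big(\frac{\omega}{1-\zeta}\Big)^{l}B(\zeta),\qquad B(\zeta)\equiv\Big(\frac{\zeta-\lambda}{1-\lambda\zeta}\Big)^{m}.
\]
Then,
\[
Ng[h_0]-f_N[h_0]\ge2ml\log\frac{u}{72\log u}.
\]
\end{myproposition}

\begin{proof}
By the Fej\'er--Riesz theorem, there is a real polynomial $p$ without zeros in the closed disk such that $|p|^2=|1-\zeta|^{2l}+\omega^{2l}$ on the circle. Jensen's formula gives $p(0)^2=e^{g[h_0]}$. The row
\[
U\equiv\big[(1-\zeta)^l/p,\ \ \omega^lB/p\big]
\]
has norm one on the circle, and equals $[1,\ h_0](1-\zeta)^l/p$. Hence, $Y\equiv T_N(U)T_N(U)^\top$ satisfies
\[
0\preceq Y\preceq I,\qquad \det Y=e^{f_N[h_0]-Ng[h_0]}.
\]
This proves the claim if $u\le72\log u$. Otherwise, we exhibit $m$ small eigenvalues of $Y$.

Let $E\equiv(Z-\lambda I)(I-\lambda Z)^{-1}$. Then, $\|E\|\le1$ and $B(Z)=E^m$. The space $\mathcal{K}\equiv\ker E^m=\ker(Z-\lambda I)^m$ has dimension $m$. We have $Z=\kappa(E)$, where $\kappa(\xi)\equiv(\lambda+\xi)/(1+\lambda\xi)$. For a polynomial $\phi$, only the first $m$ Taylor coefficients of $\phi\circ\kappa$ contribute to $\phi(Z)$ on $\mathcal{K}$. Thus, Cauchy's estimate gives
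\[
\|\phi(Z)|_{\mathcal{K}}\|\le2^m\max_{|\xi|=1/2}|\phi(\kappa(\xi))|.
\]
For $|\xi|=1/2$,
\[
|1-\kappa(\xi)|=\frac{\beta|1-\xi|}{|1+\lambda\xi|}\le3\beta,
\]
and $|\kappa(\xi)|\le(\lambda+1/2)/(1+\lambda/2)\le1-\beta/3$. Also, $|p|\ge\omega^l$ on the circle. Therefore, every unit vector $v\in\mathcal{K}$ satisfies
\begin{align*}
\|T(U)^\top v\|&\le\omega^{-l}\|(I-Z)^lv\|\le2^m(3\beta/\omega)^l\le\eta,\\
\|Z^Nv\|&\le2^me^{-\beta N/3}=2^mu^{-l}\le\eta,
\end{align*}
where $\eta\equiv(18(\log u)/u)^l<1/4$.

Let $\Pi v$ be the truncation of $v$ to its first $N$ entries. Then, $\|v-\Pi v\|=\|Z^Nv\|\le\eta$, so $\|\Pi v\|\ge1/2$ and
\[
\|T_N(U)^\top\Pi v\|=\|T(U)^\top\Pi v\|\le2\eta\le4\eta\|\Pi v\|.
\]
In particular, $\Pi\mathcal{K}$ has dimension $m$. By the min-max principle, $Y$ has $m$ eigenvalues that are at most $(4\eta)^2\le(72(\log u)/u)^{2l}$. The others are at most one.
\end{proof}

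With $m$ and $l$ near $n/2$, the factor $2ml$ matches the $n^2/2$ in \eqref{eq:main}. The numerator of $h_0$ also leaves room for a delay that needs no further states. This allows one system to attain both leading terms of \eqref{eq:main} at once.

\begin{mytheorem}[Asymptotics of the worst-case loss]\label{th:worst}
There are absolute constants $\theta_0$ and $c_1$ such that, for all $N\ge n\ge3$ and $\theta\ge\theta_0$,
\[
\Big(1-\frac2n\Big)\Big(1-c_1\frac{\log\log\theta}{\log\theta}\Big)\le\frac{\cL(n,N,\theta)}{\varepsilon}\le1+\frac{5}{\log\theta},
\]
where
\[
\varepsilon\equiv\frac nN+\frac{\log\theta}{2\theta}.
\]
\end{mytheorem}

\begin{proof}
The upper bound is \eqref{eq:guar} with $\alpha=1$, since $2+\log(1+8\theta)\le5+\log\theta$ for $\theta\ge1$. For the lower bound, we distinguish two cases. Throughout, $\theta$ is large and the constants in $O(\cdot)$ are absolute.

First, let $n/N\ge(\log\theta)^2/\theta$. Take the pure delay $h=\omega\zeta^{n-2}$, for which $f_N[h]=(N-n+2)g[h]$. For large $\omega$, Proposition \ref{prop:real} gives $\cL\ge(n-2)/N$. This suffices, because in this case $\varepsilon\le(1+1/\log\theta)\,n/N$.

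Next, let $n/N<(\log\theta)^2/\theta$, so that $\varepsilon=O((\log\theta)^2/\theta)$. Set
\[
l=\lfloor n/2\rfloor,\qquad m=n-1-l,\qquad N_0=N-l+1.
\]
Then, $1\le m\le l$, $2ml\ge n(n-2)/2$ and $N_0\ge N/2$. The number
\[
g\equiv\oint\log\big(1+\omega^{2l}/|1-\zeta|^{2l}\big)
\]
increases continuously from $0$ to $\infty$ with $\omega$. Choose $\omega$ so that $Ng=(1+2\varepsilon)\theta n^2$, and let
\[
x\equiv\frac{g}{2l}=O\big((\log\theta)^2\big),\qquad u\equiv\theta\,\frac{\sinh x}{x}.
\]

We check the hypotheses of Proposition \ref{prop:allpass} for the length $N_0$. Since
\[
g\le l\oint\log\big(1+\omega^2/|1-\zeta|^2\big)=2l\arsinh(\omega/2),
\]
we have $\omega\ge2\sinh x$. Hence,
\[
\frac{N_0\omega}{l}\ge\frac{N_0g}{l^2}\,\frac{\sinh x}{x}\ge u\ge\theta\ge e.
\]
Moreover, $e^x/(1+2x)\le(\sinh x)/x\le e^x$. The upper bound gives $\log u=O((\log\theta)^2)$, whereas $N_0/l\ge N/n>\theta/(\log\theta)^2$. Thus, $3l\log u\le N_0$. The lower bound then gives
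\[
\log\frac{u}{72\log u}\ge x+\log\theta-O(\log\log\theta).
\]

Take $h_0$ from Proposition \ref{prop:allpass}, and let $h\equiv\zeta^{l-1}h_0$. Its numerator has degree $n-2$, and its denominator has degree at most $n-1$. Also, $g[h]=g[h_0]=g$ and $f_N[h]=f_{N_0}[h_0]$. Since $2mlx=mg$,
\begin{align*}
&Ng-f_N[h]=(l-1)g+\big(N_0g-f_{N_0}[h_0]\big)\\
&\quad\ge(n-2)g+\frac{n(n-2)}{2}\big(\log\theta-O(\log\log\theta)\big).
\end{align*}
Dividing by $Ng=(1+2\varepsilon)\theta n^2$, we obtain
\[
1-\frac{f_N[h]}{Ng}\ge\Big(1-\frac2n\Big)\Big(\frac nN+\frac{\log\theta-O(\log\log\theta)}{2\theta}\Big).
\]
Finally, $1-\theta n^2/(Ng)=2\varepsilon/(1+2\varepsilon)\ge\varepsilon$. Proposition \ref{prop:real} now gives the claim.
\end{proof}

Hence, the worst-case loss has two additive sources. One is a delay of up to $n$ steps, which no amount of early information can reveal. The other is slow dynamics, whose effect is controlled by the information collected, regardless of the time this takes. We close the section with the opposite regime, in which the error reduction is small compared with $n^2$.

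\begin{mytheorem}[The worst case for a small error reduction]\label{th:small}
For $n\ge3$, $N\ge2n$ and $4^{1-n}\le\theta\le4$,
\[
\theta/16\le1-\cL(n,N,\theta)\le39\,\theta.
\]
\end{mytheorem}

\begin{proof}
The lower bound is in Theorem \ref{th:guar}. For the upper bound, note that $|1-e^{is}|\le|s|$. Hence, for $0<\omega\le1$ and $l\ge1$,
\begin{equation}\label{eq:chainrate}
\oint\log\Big(1+\frac{\omega^{2l}}{|1-\zeta|^{2l}}\Big)\ge\frac{2l}{\pi}\int_0^\omega\log\frac\omega s\,ds=\frac{2l\omega}{\pi}.
\end{equation}
Take $h=(\omega/(1-\zeta))^l$ with $l=n-1$ and $\omega=l/(4eN)$. Then, $Ng[h]\ge l^2/(2\pi e)\ge n^2/39$. The largest entry of $T_N(h)$ is $h_{N-1}=\omega^l\binom{N+l-2}{l-1}$, and
\[
Nh_{N-1}\le l\,\omega^l\binom{N+l-1}{l}\le l\Big(\frac{2eN\omega}{l}\Big)^l=l\,2^{-l}.
\]
Therefore, $f_N[h]\le\tr(T_N(h)T_N(h)^\top)\le l^24^{-l}\le\theta n^2$, and Proposition \ref{prop:real} applies.
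\end{proof}

\section{Examples and Discussion}\label{sec:ex}

\subsection{Integrator Chain Network}

The systems of Section \ref{sec:worst} have nearly singular noise covariance and may have large norm. Neither feature is needed for the scale $n^2$. To show this, we use a weakly coupled variant of the integrator chain of \cite{tjp}, with $\mathbb{C}(x_0)=W=I$ and $\sigma=1$.

Given $n\ge3$ and $N\ge2$, let $\omega\equiv1/(6\sqrt N)$. The first $n-2$ states form a chain: $A_{ii}=1$ for $i\le n-2$, and $A_{i+1,i}=\omega$ for $i<n-2$. The last two states are joined by $A_{n,n-1}=9$. All other entries are zero, so $\rho(A)=1$ and $\|A\|=9$.

\begin{myproposition}[Order $n^2$ measurements are necessary with unit noise]\label{prop:chain}
For this network and $r=1$, the unique solution to \ref{pr} is $\{n\}$, and
\[
g(\{n\})/g^\star\le42\sqrt N/(n-2).
\]
\end{myproposition}

\begin{proof}
For $j\le n-2$, the non-zero entries of the transfer function to state $j$ are $h_i\equiv(\omega\zeta)^i/(1-\zeta)^{i+1}$, $0\le i<j$. Let $q\equiv\lceil\sqrt N\rceil$ and
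\[
\phi(\zeta)\equiv(1-\zeta)\Big(\frac{1-\zeta}{1-(1-2\omega)\zeta}\Big)^q.
\]
On the circle, the fraction has modulus at most $1/(1-\omega)$, and its denominator has modulus at least $2\omega$. Also, $(1-\omega)^{-q}\le3/2$, since $q\omega\le1/3$. Hence, $|\phi|\le3$, and $|\phi h_i|\le\frac32\,2^{-i}$ for $i\le q$.

For $i>q$, the first $N$ coefficients of $(\zeta/(1-\zeta))^i$ are non-negative and sum to $\binom{N-1}{i}$. Therefore,
\[
\|T_N(\phi h_i)\|\le\tfrac32\,\omega^i\tbinom{N-1}{i}\le\tfrac32(eN\omega/i)^i\le\tfrac32\,2^{-i}.
\]
Since $\det T_N(\phi)=1$, we may multiply the matrix in \eqref{eq:toep} by $T_N(\phi)$ on the left and by its transpose on the right. The product has norm at most $9+\frac94\sum_{i\ge0}4^{-i}=12$. Thus, $f_N(\{j\})\le N\log12$.

On the other hand, $f_N(\{n-1\})=N\log2$, and
\[
f_N(\{n\})=\log2+(N-1)\log83>N\log12.
\]
So $\{n\}$ is the unique solution, and $g(\{n\})=\log83$. Finally, $|h_{n-3}|\ge(\omega/|1-\zeta|)^{n-2}$ on the circle. By \eqref{eq:fatou} and \eqref{eq:chainrate}, $g^\star\ge(n-2)/(3\pi\sqrt N)$, and $3\pi\log83<42$.
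\end{proof}

Thus, whenever $N=o(n^2)$, the exactly optimal sensor can retain a vanishing fraction of the best long-run rate. For one sensor and a fixed tolerance, the order $n^2$ in Corollary \ref{cor} is optimal.

\subsection{The Role of Assumption \ref{ass}}

The bound on the spectral radius cannot be raised to any $\lambda>1$. Take $r=1$, $A=\diag(\lambda,0)$ and $\mathbb{C}(x_0)=W=\diag(\eta,e^\gamma-1)$. When the first state is measured, its limiting prediction variance solves $P=\lambda^2P/(1+P)+\eta$. Hence, $g(\{1\})=\log(1+P)\ge2\log\lambda$ for every $\eta>0$. Yet, for fixed $N$, $f_N(\{1\})\to0$ as $\eta\to0$. The solution to \ref{pr} is then $\{2\}$, with $f_N^\star=N\gamma$ and loss at least $1-\gamma/(2\log\lambda)$. Choosing $\gamma$ small, then $N$ large, and then $\eta$ small makes the loss close to one for arbitrarily large $N$ and $\theta$.

The condition $\mathbb{C}(x_0)=W$ matters much less. As a function of $X=\mathbb{C}(x_0)$, the error reduction is a constant plus $\log\det(I+J^{1/2}XJ^{1/2})$, where the $n\times n$ matrix $J\succeq0$ does not depend on $X$. Hence, if $W/\chi\preceq\mathbb{C}(x_0)\preceq\chi W$ for some $\chi\ge1$, every $f_N(\cS)$ changes by at most $n\log\chi$, and $g(\cS)$ does not change. Both inequalities in \eqref{eq:main} then hold up to this additive term.

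\section{Concluding Remarks}\label{sec:conc}

We asked when a sensor set designed for a finite observation interval can be kept indefinitely. For time-invariant systems under Assumption \ref{ass}, we bounded the transient of the $\log\det$ error reduction in terms of the dimension, the length of the interval and the long-run rate only. This gave a certificate for all longer intervals, which applies to exact and to greedy designs. We then showed that the certificate is asymptotically exact: the worst-case loss is asymptotic to $n/N+\log\theta/(2\theta)$ as $n,\theta\to\infty$ with $N\ge n$.

Our lower bounds use one sensor. We do not know whether the dependence on $r$ in Corollary \ref{cor} is optimal, or whether its dependence on $\epsilon$ is optimal when $W=\sigma^2I$.

\end{document}
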